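# The smoothed sign function and identifiability

Claude

*Autonomous unpublished manuscript*

## Summary

The expected sign statistic, regarded as a function of the hypothesised location, determines the sampled distribution. We ask whether this remains true of the pairwise statistic that defines the smoothed median of Brown, Hall and Young. It does not. For every $n$, pairs of distinct densities with $n$ finite moments and exactly the same smoothed sign function exist arbitrarily close, in total variation, to any given density. There are also asymmetric distributions with the same smoothed sign function as their mirror images. On the other hand, two distributions with the same smoothed sign function agree in every moment that both possess. They also have the same tail exponent, unless the smaller exponent lies in an explicit discrete set. Thus a distribution determined by its moments is identified among distributions with all moments finite. The positive and negative conclusions come from a single Legendre function, considered at real and at complex degree respectively.

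*Some key words*: Identifiability; Legendre function; Mellin transform; Randomly weighted average; Smoothed median; Spatial rank.

## 1. Introduction

The sign statistic does more than locate the median. As $\theta$ varies, $E\{\operatorname{sgn}(\theta-X)\}$ traces out the distribution function of $X$, up to a linear transformation. Quantiles, ranks and tests of fit all rest on the fact that this curve loses nothing.

Brown et al. (2001) smoothed the median by minimising $\sum_{i<j}\{(x_i-\theta)^2+(x_j-\theta)^2\}^{1/2}$. Their construction needs no bandwidth, and they proposed it as a first step towards smoothing rank methods in general. For every sample size, the derivative of their objective function, averaged over pairs, has expectation

$$T_F(\theta)=E\left[\frac{2\theta-X_1-X_2}{\{(X_1-\theta)^2+(X_2-\theta)^2\}^{1/2}}\right],\tag{1}$$

where $X_1$ and $X_2$ are independent with distribution $F$, and $0/0=0$. We call $T_F$ the smoothed sign function. It increases from $-2^{1/2}$ to $2^{1/2}$ and changes sign at the smoothed median, and its other level crossings serve as smoothed quantiles. If it is to replace the distribution function, one needs to know whether $T_F=T_G$ implies $F=G$. We know of no earlier treatment of this question.

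There is reason to expect a positive answer. Koltchinskii (1997) showed that a multivariate distribution is determined by its spatial rank function, without moment conditions, and (1) is equivalent to the spatial rank function of $F\times F$ on the diagonal. However, his theorem uses the function on the whole plane. Nagy (2021) showed that halfspace depth does not determine multivariate distributions, but it does determine univariate ones.

A second comparison is with averages $WX_1+(1-W)X_2$. We show in § 2 that knowing $T_F$ amounts to knowing the law of such an average, for a particular random $W$. Medians of these averages with constant $W$ were studied by Maritz et al. (1977), and Pitman (2018) reviews the theory for nonnegative random weights. For uniform $W$, the Stieltjes transform identity of Van Assche (1987) recovers every $F$. For $W=\tfrac12$, which corresponds to the signed rank statistic, recovery can fail, but only through zeros of the characteristic function (Feller, 1971, § XV.2a). None of these results covers our weight, which takes both signs and has infinite variance.

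In § 3 we show that $T_F$ retains the moments of $F$, for an arithmetical reason. The main result, in § 4, is that $T_F$ nevertheless fails to determine $F$, and that no finite number of finite moments repairs the failure. The mechanism differs from the classical one: the signed rank statistic separates every pair that we construct. The proof is given in the Appendix.

## 2. A random average

Put $p(w)=\{w^2+(1-w)^2\}^{-3/2}$. Let $W$ have density $2^{-3/2}p$ and be independent of $(X_1,X_2)$, and define

$$Z=WX_1+(1-W)X_2=\tfrac12(X_1+X_2)+\tfrac12(X_1-X_2)(2W-1).$$

The distribution function of $2W-1$ is $\frac12+\frac12z(1+z^2)^{-1/2}$. Conditioning on $(X_1,X_2)$ therefore gives

$$T_F(\theta)=2^{1/2}E\{\operatorname{sgn}(\theta-Z)\}.\tag{2}$$

Hence the smoothed median of $F$ is the ordinary median of $Z$, and $T_F=T_G$ if and only if $Z$ has the same law under $F$ and $G$. Since $\operatorname{pr}(Z=x)=\operatorname{pr}(X_1=x)^2$, atoms are identified. In particular, a discrete distribution is identified among all distributions.

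We shall need the Mellin transform of $p$. Let $P_\lambda$ be the Legendre function of degree $\lambda$, with a prime denoting differentiation in its argument. For $|c|<1$,

$$\int_0^\infty \frac{x^s\,dx}{(1+2cx+x^2)^{3/2}}=-\frac{\pi P'_{s-1}(c)}{\sin\pi s}\qquad(-1<\operatorname{Re}s<2),\tag{3}$$

$$(1-c^2)P'_{s-1}(c)=\frac{2^{3/2}s(s-1)}{\pi}\int_0^{\arccos c}\cos\{(s-\tfrac12)\beta\}(\cos\beta-c)^{1/2}\,d\beta .\tag{4}$$

Formula (3) follows by differentiating the classical identity

$$\int_0^\infty x^{s-1}(1+2cx+x^2)^{-1/2}dx=\pi P_{s-1}(c)/\sin\pi s$$

and continuing analytically. Formula (4) follows by integrating the Mehler–Dirichlet formula and using Legendre's equation; see Erdélyi et al. (1953, Ch. 3).

Write $c_0=2^{-1/2}$. By (3),

$$M_\pm(s)\equiv\int_0^\infty w^sp(\pm w)\,dw=-\frac{\pi c_0^{\,s+1}}{\sin \pi s}P'_{s-1}(\mp c_0).\tag{5}$$

These functions extend meromorphically to $\operatorname{Re}s>-1$, with at most simple poles at $2,3,\ldots$. Apply Watson's lemma at the upper endpoint in (4). As $\omega=\operatorname{Im}s\to\pm\infty$, uniformly for bounded $\operatorname{Re}s$,

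$$M_+(s)\sim C_\pm|\omega|^{1/2}\,2^{-s/2}e^{\pm i\pi s/4},\qquad M_-(s)=O(|\omega|^{1/2}e^{-3\pi|\omega|/4}),\tag{6}$$

where $C_+$ and $C_-$ are nonzero constants.

## 3. Moments and tails

**Theorem 1.** *If $T_F=T_G$, and $F$ and $G$ both have finite absolute moments of integer order $n\geqslant1$, then their first $n$ moments agree.*

For nonnegative weights this would follow by expanding $E(Z^j)$, in which the coefficient of $E(X_1^j)$ is positive. Here $Z$ generally has no variance, and the coefficient is replaced by a multiple of $P'_{j-1}(c_0)$, which takes both signs. The following lemma shows that it is never zero. Divisibility arguments of this kind go back at least to Holt (1912).

**Lemma 1.** *For every integer $n\geqslant0$, $P'_{n+1}(c_0)\neq0$.*

*Proof.* Write $n=2J+e$, where $e$ is 0 or 1. Laplace's integral for Gegenbauer polynomials gives

$$P'_{n+1}(c)=\binom{n+2}{2}c^n\sum_{j=0}^J\frac{n!}{(n-2j)!\,j!\,(j+1)!}\left(\frac{c^2-1}{4c^2}\right)^j .$$

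At $c=c_0$, the ratio of term $J-i$ to term $J$ is

$$(-4)^i\binom Ji\binom{J+1}{i}\frac{(i!)^2}{(2i+e)!}.$$

Since $(2i+e)!$ is an odd multiple of $2^ii!$, for $i\geqslant1$ this is an even integer divided by an odd one. A sum of such numbers cannot equal $-1$. □

*Proof of Theorem* 1. The means agree because $E(Z)=E(X_1)$. Put

$$r=\{(X_1^2+X_2^2)/2\}^{1/2},\qquad c=(X_1+X_2)/(2r),$$

with $c=0$ if $r=0$. For $\theta>0$ and $z=r/\theta$, the ratio in (1) is $2^{1/2}$ times

$$\frac{1-cz}{(1-2cz+z^2)^{1/2}}=1-\sum_{j\geqslant2}j^{-1}(1-c^2)P'_{j-1}(c)z^j,$$

the expansion holding for $z<1$. The left side is bounded by 1 in absolute value, and the coefficient of $z^j$, being $P_j(c)-cP_{j-1}(c)$, is bounded by 2. The remainder after the term in $z^n$ is therefore $O\{\min(z^n,z^{n+1})\}$, uniformly in $c$ and $z\geqslant0$. By dominated convergence, as $\theta\to\infty$,

$$2^{-1/2}T_F(\theta)=1-\sum_{j=2}^nj^{-1}\theta^{-j}E\{r^j(1-c^2)P'_{j-1}(c)\}+o(\theta^{-n}).\tag{7}$$

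The quantity in braces is a symmetric homogeneous polynomial of degree $j$ in $(X_1,X_2)$. Its coefficient of $X_1^j$ is its value at $(1,0)$, namely $c_0^{\,j+2}P'_{j-1}(c_0)$. This is nonzero by Lemma 1, so (7) determines the moments recursively. □

The lemma is special to the size of the groups. If pairs are replaced by groups of $m$ observations then $c_0$ becomes $m^{-1/2}$. Since $P_3'(5^{-1/2})=0$, for groups of five the fourth moment drops out of the fourth-order term in (7).

Theorem 1 assumes that both distributions have the moments in question. To see how far that assumption can be removed, define the tail exponent $\xi(F)=\sup\{s\geqslant0:E|X_1|^s<\infty\}$, and put

$$A_s(c)=\frac{(1-c^2)\{P'_{s-1}(c)+P'_{s-1}(-c)\}}{\cos(\pi s/2)}.$$

The numerator vanishes at positive odd integers $s$. Hence, by (4), $A_s(c)$ is analytic in $\operatorname{Re}s>0$ and extends to a jointly continuous function for $|c|\leqslant1$. Let $\mathscr E$ be the set of real $s>2$ at which $A_s(c_0)=0$. Since $A_2(c_0)=-1$ and $A_4(c_0)=9/4$, this set is discrete and has a member between 2 and 4.

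**Theorem 2.** *If $T_F=T_G$ and $\xi(G)<\xi(F)\leqslant\infty$, then $\xi(G)\in\mathscr E$.*

*Proof.* Given $X_1\neq X_2$, the density of $Z$ is $\frac12r^2(1-c^2)(z^2-2rcz+r^2)^{-3/2}$. By (3), and by continuity when $X_1=X_2$,

$$E(|Z|^s\mid X_1,X_2)=-\frac{\pi\,r^sA_s(c)}{4\sin(\pi s/2)}\qquad(0<\operatorname{Re}s<2).\tag{8}$$

For real $s$, the left side is continuous, homogeneous of degree $s$ and positive off the origin. Thus for $0<s<2$ the moments $E|Z|^s$ and $E|X_1|^s$ are finite together. It follows that $s_0=\xi(G)\geqslant2$.

By (8) and analytic continuation, $E\{r^sA_s(c)\}$ is the same under $F$ and $G$ for $0<\operatorname{Re}s<s_0$. Since $\xi(F)>s_0$, it continues analytically to a neighbourhood of $s_0$.

As a function of $(X_1,X_2)$, $r^sA_s(c)$ is homogeneous, and away from the origin it is smooth near the axes, where $c=\pm c_0$. Therefore

$$r^sA_s(c)-c_0^{\,s}A_s(c_0)(|X_1|^s+|X_2|^s)=O(|X_1|^{b-1}|X_2|+|X_2|^{b-1}|X_1|),$$

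locally uniformly in $s$ with $b=\operatorname{Re}s>1$. Under $G$, the expectation of the left side is analytic for $1<b<s_0+1$. Hence $A_s(c_0)E_G|X_1|^s$ continues analytically past $s_0$.

The Laplace transform of a positive measure is singular at the real point of its abscissa of convergence (Widder, 1941, Ch. II, § 5). So $E_G|X_1|^s$ is singular at $s_0$, which forces $A_{s_0}(c_0)=0$. □

Thus, if $F$ is normal or otherwise determined by its moments, any other distribution with the same smoothed sign function must have its tail exponent in $\mathscr E$.

## 4. Failure of identifiability

**Theorem 3.** *Let $h(x)=h_0(x)+a(1+x^2)^{-N}$ be a probability density, where $N\geqslant1$ is an integer, $a>0$, and $h_0\geqslant0$ is infinitely differentiable with compact support, or is zero.*

(a) *There is an infinite-dimensional real vector space $\mathscr V$ of continuous functions $\nu$, each satisfying $\int\nu=0$ and $\sup|\nu/h|<\infty$, such that the densities $h+\nu$ and $h-\nu$ have the same smoothed sign function whenever $\nu\in\mathscr V$ and $|\nu|\leqslant h$.*

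(b) *If $h$ is even, then $\mathscr V$ may be taken to consist of odd functions.*

We note three consequences.

First, for each $N$ the densities $h$ are dense in total variation among all densities, and $\nu$ may be scaled to be as small as we please. Taking $2N-1>n$ gives distinct pairs with $n$ finite moments and identical smoothed quantiles, arbitrarily close to any density, including the normal. In conjunction with Theorem 1, this shows that $T_F$ is one-to-one on distributions with a finite exponential moment of $|X_1|$, but not on those with a prescribed finite number of moments.

Secondly, in (b) the two densities are mirror images, so $Z$ is symmetric about zero and $T_F$ is odd. If $\nu\neq0$ then $h+\nu$ has no centre of symmetry, since any such centre would also be that of $Z$. Asymmetry can therefore be invisible to $T_F$. This happens at densities whose ratio to the Cauchy, or to any Student density with odd degrees of freedom, is uniformly as close to 1 as we wish.

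Thirdly, finitely many further summaries do not restore identification. Take $d$ real functionals that are continuous in total variation on the densities $h+\nu$ with $|\nu|\leqslant h/2$, for example $d$ ordinary quantiles. The Borsuk–Ulam theorem, applied to a small sphere in a $(d+1)$-dimensional subspace of $\mathscr V$, gives a pair $h\pm\nu$ which agree in these too.

To reduce Theorem 3 to a linear problem, write $\eta(t)=\int e^{itx}h(x)\,dx$ and $\delta(t)=\int e^{itx}\nu(x)\,dx$. If $X_1$ has characteristic function $\phi$, then that of $Z$ is $E\{\phi(Wt)\phi(t-Wt)\}$. Take $\phi=\eta\pm\delta$ and use $p(w)=p(1-w)$. The two laws of $Z$ agree if and only if

$$L\delta(t)\equiv\int\delta(wt)\,\eta(t-wt)\,p(w)\,dw=0\quad\text{for all }t.\tag{9}$$

For the signed rank statistic the corresponding equation is $\delta\eta=0$. That forces $\delta=0$, because $\eta$ is analytic on each half-line and $\eta(0)=1$.

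The following heuristic motivates the proof but is not part of it. Two singularities compete in (9). One is that of $\eta$ at zero, caused by the tails of $h$. The other is that of $p$ at the complex points $\zeta=(1\pm i)/2$. For small $t$ and rapidly oscillating $\delta$, the equation resembles $\delta(\zeta t)=Ct^{2N-1}\delta(t)$. Since $|\zeta|<1$, this has infinitely many oscillating solutions that decay like $\exp\{-C'(\log t)^2\}$.

Solutions of that size are familiar from the lognormal moment problem and from equations with a rescaled argument (Kato & McLeod, 1971). Boundary problems with infinitely many solutions are studied by Govorov (1994). Our task is to show that the exact equation (9) reduces to a compact perturbation of a model of this kind.

The proof gives existence rather than a formula for $\nu$, and does not show that $h$ itself is unidentified. We also leave open whether a pair with all moments finite exists, and whether the exceptional case in Theorem 2 occurs.

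## Appendix

### *Proof of Theorem* 3

*Notation and standard facts.* Put $k=2N$ and $\alpha=k-1$. Let $M(s)$ be the $2\times2$ matrix with diagonal entries $M_+(s)$ and off-diagonal entries $M_-(s)$. By (6) its determinant is not identically zero. We may therefore fix $\sigma\in(k,k+\frac12)$ so that $M$ is invertible on the line $\operatorname{Re}s=\tau$, where $\tau=\sigma+\alpha$. Fix also a smooth even function $\chi$, equal to 1 on $[-1,1]$ and vanishing outside $[-2,2]$.

Write $D=t\,d/dt$. Let $H_b^j$ and $U_b^j$ be the spaces of complex functions, on $\mathbb R\setminus\{0\}$ and $\mathbb R$ respectively, with squared norms

$$\sum_{i\leqslant j}\int|t|^{-2b-1}|D^i\delta|^2dt,\qquad\sum_{i\leqslant j}\int(1+t^2)^b|\delta^{(i)}|^2dt .$$

Put $H_b^\infty=\bigcap_jH_b^j$.

The Mellin transform $\tilde\delta(s)$ is the vector with components $\int_0^\infty t^{-s-1}\delta(\pm t)\,dt$. By Plancherel's theorem, $\delta\in H_b^j$ if and only if $(1+|\omega|)^j\tilde\delta(b+i\omega)$ is square integrable. The transform of $|t|^j\delta$ is $\tilde\delta(s-j)$. We write $q(D)$ for multiplication of the transform by $q(s)$. The following facts are standard.

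(i) Paley–Wiener: $\delta\in H_b^0\cap H_{b'}^0$ if and only if $\tilde\delta$ is analytic in the strip between $b$ and $b'$, with bounded $L^2$ norms on vertical lines.

(ii) Interpolation: $H_b^\infty\cap H_{b'}^0\subset H_{b''}^\infty$, continuously, for $b\leqslant b''<b'$.

(iii) Rellich: multiplication by $\chi$ is compact from $H_b^{k+1}$ to $H_\sigma^k$ if $b>\sigma$. Multiplication by $1-\chi$ is compact between the same spaces if $b<\sigma$. The inclusion $U_{k+1}^{k+1}\subset U_k^k$ is compact.

(iv) Say that a bounded operator between Banach spaces has index $+\infty$ if its kernel is infinite-dimensional and its range has finite codimension. This property is preserved by compact perturbations (Kato, 1976, Ch. IV, Theorem 5.26).

Let $\mathscr Y=H_\sigma^k\cap U_k^k$. Since $\sigma>k$, its norm is equivalent to that of $H_\sigma^k$ for functions supported in $|t|\leqslant2$, and to that of $U_k^k$ for functions supported in $|t|\geqslant1$. Also $\mathscr Y\subset H_{-k}^0$.

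If $\delta\in\mathscr Y$, then $\delta(0)=0$ and $\delta,\ldots,\delta^{(k)}$ are integrable. So $\delta$ is the Fourier transform of a continuous $\nu$ with $\int\nu=0$ and $\sup|\nu/h|<\infty$. Our aim is therefore to show that $L$ has an infinite-dimensional kernel in $\mathscr Y$.

*A model operator.* Define

$$m(s)=(-1)^N(2\pi a)^{-1}(s+1)s\cdots(s+2-k)\,M(s).$$

On the strip $|\operatorname{Re}s|<10N$, put $\varrho(s)=(100N^2-s^2)^{1/2}$, taking the principal branch, and

$$\lambda(s)=(k+\tfrac12)\log\varrho(s)-\tfrac12s\log2-\tfrac14\pi\varrho(s)+b_0+b_1s/\varrho(s),$$

$$\Theta(s)=\exp\left\{-\frac1\alpha\int_0^s\lambda(z)\,dz\right\},\qquad m_0(s)=\frac{\Theta(s)}{\Theta(s+\alpha)} .$$

As $\omega=\operatorname{Im}s\to\pm\infty$ we have $\varrho(s)=\mp is+O(|\omega|^{-1})$ and $s/\varrho(s)\to\pm i$. Moreover, $\log m_0(s)$ is the average of $\lambda$ over $[s,s+\alpha]$. By (6), the complex constants $b_0$ and $b_1$ can be chosen so that

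$$m(s)/m_0(s)\to I\qquad(|\omega|\to\infty),\tag{A1}$$

uniformly for $-k\leqslant\operatorname{Re}s\leqslant\tau$. In that strip $m_0$ is analytic and zero-free, and is of exact order $(1+|\omega|)^{k+1/2}e^{-\pi|\omega|/4}$. Furthermore,

$$\frac{\partial^2}{\partial\omega^2}\log|\Theta(b+i\omega)|=\frac{\operatorname{Re}\lambda'(b+i\omega)}{\alpha}\to-\frac{\log2}{2\alpha}<0,\tag{A2}$$

uniformly for $\sigma\leqslant b\leqslant\tau$. Thus $\Theta$ has Gaussian decay in this narrower strip. This is where the factor $2^{-s/2}$ in (6) is used.

Let $V=|t|^{-\alpha}m_0(D)$, which maps $H_\sigma^k$ continuously into $H_{\sigma-\alpha}^\infty$. Define

$$\mathscr X_0=\{\delta\in H_\sigma^k:V\delta\in H_\sigma^k\},\qquad\mathscr X=\mathscr X_0\cap\mathscr Y .$$

With the graph and intersection norms these are Hilbert spaces.

**Lemma A1.** *The operator $I+\chi V:\mathscr X\to\mathscr Y$ has index $+\infty$.*

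*Proof.* We first show that $I+V:\mathscr X_0\to H_\sigma^k$ is onto and has an infinite-dimensional kernel. The two half-lines decouple, so transforms may be treated as scalars.

For integer $n$ put $\Theta_n(s)=\Theta(s)e^{\pi ins/\alpha}$, so that $m_0(s)\Theta_n(s+\alpha)=(-1)^n\Theta_n(s)$. Let $G$ be either 1 or the transform of a member of $H_\sigma^0\cap H_\tau^0$. Define $\delta$ by $\tilde\delta(s)=\Theta_n(s+\alpha)G(s)$ on $\operatorname{Re}s=\sigma$. Then $m_0\tilde\delta=(-1)^n\Theta_nG$ continues across the strip. By (i) and (A2), $\delta\in\mathscr X_0$, and $(I+V)\delta$ has transform

$$\Theta_n(s+\alpha)\{G(s)+(-1)^nG(s+\alpha)\}.\tag{A3}$$

Taking $G=1$ and $n$ odd gives infinitely many linearly independent members of the kernel.

For each integer $j$, choose an even $n_j$ so that the derivative of $\log|\Theta_{n_j}(\tau+i\omega)|$ at $\omega=j$ is at most $\pi/\alpha$ in absolute value. The second derivative does not depend on $j$. By (A2) it is bounded, and is below a negative constant outside a bounded set. Taylor's formula gives

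$$|\Theta_{n_j}(\tau+i\omega)|\leqslant Ce^{-|\omega-j|}\,|\Theta_{n_j}(\tau+i\omega')|\qquad(\omega\in\mathbb R,\ j\leqslant\omega'\leqslant j+1),\tag{A4}$$

with $C$ independent of $j$.

Given $y\in H_\sigma^k$, define $y_j$ by restricting $\tilde y$ to $j\leqslant\omega<j+1$. Let $z_j\in H_\sigma^0$ have transform $\tilde y_j(s)/\Theta_{n_j}(s+\alpha)$, and let $G_j$ be the transform of $z_j/(1+|t|^{-\alpha})$. The norms of this last function in $H_\sigma^0$ and $H_\tau^0$ are at most the norm of $z_j$ in $H_\sigma^0$, and $G_j(s)+G_j(s+\alpha)=\tilde z_j(s)$.

By (A3), the function $\delta_j$ built from $n_j$ and $G_j$ satisfies $(I+V)\delta_j=y_j$. By (A4), the transforms of $\delta_j$ and $V\delta_j$ have $L^2$ norms on $l\leqslant\omega\leqslant l+1$ at most $Ce^{-|l-j|}\|y_j\|_{H_\sigma^0}$. Now use $1+|l|\leqslant(1+|j|)(1+|l-j|)$ and Young's inequality for sequences. It follows that $\sum_j\delta_j$ converges in $\mathscr X_0$, and its sum solves $(I+V)\delta=y$.

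By (iii), $(1-\chi)V$ is compact from $\mathscr X_0$ to $H_\sigma^k$. Hence $I+\chi V$ has index $+\infty$ between these spaces. Finally, $\chi V$ maps $\mathscr X_0$ into $\mathscr Y$, so for $\delta\in\mathscr X_0$ we have $(I+\chi V)\delta\in\mathscr Y$ if and only if $\delta\in\mathscr X$. Restriction to $\mathscr X$ therefore leaves the kernel unchanged and intersects the range with $\mathscr Y$. □

**Lemma A2.** *Let $q$ be a continuous matrix function on $\operatorname{Re}s=\sigma$ which tends to zero at infinity. Then*

(a) *$\chi q(D)(1-\chi):H_\sigma^k\to\mathscr Y$ is compact;*

(b) *$\chi q(D):\mathscr X\to\mathscr Y$ is compact;*

(c) *if $I+q$ is everywhere invertible, $I+\chi q(D)$ is Fredholm on $\mathscr Y$.*

*Proof.* The operator norms in (a) and (b) are at most $C\sup|q|$. For these parts we may therefore suppose that $q$ is smooth with compact support. After conjugation by $|t|^\sigma$, and in the variable $x=\log|t|$, $q(D)$ is convolution with a Schwartz function $\kappa$.

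Let $\rho$ be either $1-\chi$ or $(1+|t|^{-\alpha})^{-1}$. The kernel $\chi(e^x)\kappa(x-x')\rho(e^{x'})$ and all its $x$-derivatives are square integrable on the plane. So $\chi q(D)\rho:H_\sigma^k\to\mathscr Y$ is compact. The first choice of $\rho$ gives (a). The second gives (b), because

$$q(D)\delta=(q/m_0)(D)\,\rho\,\{m_0(D)\delta+V\delta\}.$$

For (c), put $q_*=(I+q)^{-1}-I$. Then

$$\{I+\chi q(D)\}\{I+\chi q_*(D)\}=I-\chi q(D)(1-\chi)q_*(D),$$

and similarly in the other order. By (a), $I+\chi q(D)$ is invertible modulo compact operators. □

*Comparison with the model.* Let $\Pi$ act on tempered distributions by multiplying their inverse Fourier transforms by $1/(2\pi h)$. It is one-to-one, and $\Pi(\eta*\delta)=\delta$. Since $1/h-(1+x^2)^N/a$ is smooth with compact support,

$$\Pi=\Pi_0+\Pi_1,\qquad\Pi_0=(2\pi a)^{-1}(1-d^2/dt^2)^N,$$

where $\Pi_1$ is convolution with a Schwartz function.

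The Fourier transform of $h_0$ is entire and Schwartz. That of $a(1+x^2)^{-N}$ is $e^{-|t|}$ times a polynomial in $|t|$, and is a fundamental solution of $\Pi_0$. Hence $\eta$ agrees on $\pm t>0$ with entire functions $\eta_\pm$, and it decreases rapidly with all its derivatives. The difference $\gamma=\eta_+-\eta_-$ satisfies

$$\gamma^{(j)}(0)=0\quad(j<\alpha),\qquad(-1)^N\gamma^{(\alpha)}(0)=2\pi a.\tag{A5}$$

The function

$$J\delta(t)=|t|L\delta(t)=\int\delta(u)\eta(t-u)p(u/t)\,du$$

is bounded by $C\int|\delta|$. Let $\mathscr L\delta$ be the restriction of $\Pi J\delta$ to $t\neq0$.

By a piecewise polynomial we mean a function that is polynomial on each half-line. Let $\mathscr P$ be the finite-dimensional space of products of $\chi$ with piecewise polynomials of degree at most $k$. Products of $\chi$ with higher powers already belong to $\mathscr Y$.

Put $q(s)=m(s+\alpha)/m_0(s+\alpha)-I$. By (A1) and the choice of $\sigma$, all parts of Lemma A2 apply to $q$.

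**Lemma A3.** *The operator $\mathscr L-\{I+\chi q(D)\}(I+\chi V)$ is compact from $\mathscr X$ to $\mathscr Y\oplus\mathscr P$.*

*Proof.* Write $\simeq$ for equality up to such a compact operator.

*Step* 1: *away from the origin.* Since $p(1)=1$,

$$J\delta(t)-(\eta*\delta)(t)=\int\delta(t-v)\eta(v)\{p(1-v/t)-p(1)\}\,dv .$$

Split this function into its products with $\chi(4t)$ and $1-\chi(4t)$. The first is bounded and supported in $|t|\leqslant\frac12$. On it $(1-\chi)\Pi$ acts only through $\Pi_1$, and gives a compact operator.

The second is $\int\delta(t-v)\,v\eta(v)B(t,v)\,dv$, where

$$B(t,v)=-\{1-\chi(4t)\}\,t^{-1}\int_0^1p'(1-zv/t)\,dz .$$

The function $B$ and each of its derivatives is bounded by $(1+|t|)^{-1}$ times a polynomial in $|v|$. By (A5), $v\eta(v)$ has $k-1$ continuous derivatives, and its derivatives up to order $k+1$ are rapidly decreasing measures.

Differentiate the integral up to $2k+1$ times in $t$, moving up to $k+1$ derivatives off $\delta$ by integration by parts in $v$. This shows that the integral maps $U_k^k$ boundedly into $U_{k+1}^{2k+1}$. The operator $\Pi$ maps the latter space into $U_{k+1}^{k+1}$. By (iii),

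$$(1-\chi)\mathscr L\delta\simeq(1-\chi)\delta.\tag{A6}$$

*Step* 2: *the singularity of $\eta$.* Every derivative of $\Pi_1J\delta$ is bounded. After its Taylor polynomial of degree $k$ is removed, its product with $\chi$ lies in $H_{\sigma+1/2}^\infty$. Hence $\chi\Pi_1J\simeq0$.

Define $e(t,u)$ to be $\eta_+(t-u)$ for $u<0$ and $\eta_-(t-u)$ for $u>0$. For either sign of $t$,

$$J\delta(t)=\int_0^t\delta(u)\gamma(t-u)p(u/t)\,du+|t|\int\delta(wt)e(t,wt)p(w)\,dw .$$

Write the two terms as $J_1\delta$ and $|t|L_2\delta$.

By (A5), only the derivative of order $k$ produces a boundary term in $\Pi_0J_1\delta$, and

$$\Pi_0J_1\delta(t)=\delta(t)+\int_0^1\delta(wt)\,\beta(t,w)\,dw,$$

where $\beta$ is smooth. To check smoothness, put $w=u/t$. Then $\gamma(t-u)p(u/t)$ is $t^\alpha$ times a smooth function of $(t,w)$. Each derivative at fixed $u$ costs one power of $t$, and $du=t\,dw$ restores one.

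Write $\beta(t,w)=\beta(0,w)+t\beta_1(t,w)$. The first part gives the multiplier $\int_0^1w^s\beta(0,w)\,dw$, to which Lemma A2(b) applies. The second, multiplied by $\chi$, maps $H_\sigma^k$ into $H_{\sigma+1}^{k+1}$. This follows from Minkowski's inequality and one integration by parts, since $D$ acts on $\delta(wt)$ as $w\,\partial/\partial w$. Therefore

$$\chi\Pi_0J_1\delta\simeq\chi\delta.\tag{A7}$$

*Step* 3: *lower-order terms in $L_2$.* Call a term negligible if, on $0<|t|\leqslant2$, it is a piecewise polynomial of fixed degree plus a member of $H_{\tau+1/2}^{2k+1}$, both depending linearly and boundedly on $\delta\in\mathscr X$. Since $\tau+1-k=\sigma$, fact (iii) shows that $\chi\Pi_0|t|$ turns a negligible term into a compact operator.

Expand

$$e(t,u)=\sum_{i<n}t^ie_i(u)+t^ne_n(t,u),\qquad n=2k+2 .$$

For bounded $t$, the $t$-derivatives of $e_n$ are bounded uniformly in $u$, as are the functions $D^j\{p(u/t)\}$. The remainder thus contributes a term all of whose $D$-derivatives are $O(|t|^{n-1}\int|\delta|)$. That term is negligible.

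Each $e_i$ with $i<n$ is a piecewise polynomial of degree at most $\alpha$, plus $|u|^k$ times a bounded function. Also $e_0(0\pm)=1$. Put $Kd(t)=\int d(wt)p(w)\,dw$. Apart from the negligible remainder, $L_2\delta$ is then $K\delta$ plus a finite linear combination of terms $t^iKd$ of two types:

(I) $d(u)$ is $|u|^k\delta(u)$ times a fixed bounded function;

(II) $d(u)=|u|^j1(\pm u>0)\delta(u)$, where $0\leqslant j\leqslant\alpha$ and $i+j\geqslant1$.

In every case $d\in H_0^0$, and $Kd$ has transform $M\tilde d$ on $\operatorname{Re}s=0$. We move the line of Mellin inversion to $\operatorname{Re}s=b$, for a noninteger $b$. By (i), this is permissible if $\tilde d$ is analytic in between and $M\tilde d$ has bounded $L^2$ norms on vertical lines away from its poles. The poles are simple and lie at integers. So $Kd$ is a piecewise polynomial plus the function whose transform on the new line is $M\tilde d$.

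For type (I), $d\in H_0^0\cap H_{\tau+1}^0$. Take $b=\tau+1$. Since $M$ decreases exponentially, the new function lies in $H_{\tau+1}^\infty$, and $t^iKd$ is negligible.

For type (II), put $g=m_0(D)\delta$. Then $g\in H_{-k}^\infty\cap H_\sigma^\infty$, and $g\in H_\tau^k$ by the definition of $\mathscr X$. Hence $\tilde\delta=\tilde g/m_0$ continues analytically to $-k<\operatorname{Re}s<\tau$, and (ii) gives $g\in H_{\tau-1/2}^\infty$. With $E_\pm$ denoting the coordinate projections,

$$M(s)\tilde d(s)=\frac{M(s)}{m_0(s-j)}\,E_\pm\,\tilde g(s-j),\qquad\frac{M(s)}{m_0(s-j)}=O(|\omega|^{-k}).\tag{A8}$$

Take $b=\tau+j-\frac12$. Then $t^iKd$ is a piecewise polynomial plus a member of $H_{\tau+i+j-1/2}^\infty$. It is negligible because $i+j\geqslant1$.

*Step* 4: *the leading term.* For $K\delta$, use (A8) with $j=0$, summed over the two signs, and take $b=\tau$. Then $K\delta$ is a piecewise polynomial plus a function $u_0\in H_\tau^{2k}$, whose transform on $\operatorname{Re}s=\tau$ is $M\tilde g/m_0$.

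In $\Pi_0(|t|u_0)$, the derivatives of order less than $k$ lie in spaces $H_b^{k+2}$ with $b\geqslant\sigma+2$. After multiplication by $\chi$ they are compact. The derivative of order $k$ sends $|t|^{s+1}$ to $(s+1)s\cdots(s+2-k)|t|^{s-\alpha}$. Its contribution therefore has transform $m(s+\alpha)\tilde g(s+\alpha)/m_0(s+\alpha)$ on $\operatorname{Re}s=\sigma$. Thus

$$\chi\Pi_0(|t|L_2\delta)\simeq\chi\{I+q(D)\}V\delta.\tag{A9}$$

Adding (A6), (A7) and (A9), we obtain

$$\mathscr L-\{I+\chi q(D)\}(I+\chi V)\simeq\chi q(D)(1-\chi)V-\chi q(D).$$

The right side is compact by parts (a) and (b) of Lemma A2. □

*Completion of the proof.* By Lemmas A1 and A2(c), $\{I+\chi q(D)\}(I+\chi V)$ has index $+\infty$ as an operator into $\mathscr Y$, and hence into $\mathscr Y\oplus\mathscr P$. By Lemma A3 and (iv), $\mathscr L$ has an infinite-dimensional kernel in $\mathscr X$.

For $\delta$ in this kernel, $\Pi J\delta$ is a distribution supported at the origin. Its order is at most $k$, because $J\delta$ is bounded. It therefore vanishes on a subspace of codimension at most $k+1$. Since $\Pi$ is one-to-one and $L\delta$ is continuous, (9) holds throughout that subspace.

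The solutions of (9) in $\mathscr Y$ are closed under $\delta(t)\mapsto\overline{\delta(-t)}$, which corresponds to conjugating $\nu$. The real and imaginary parts of the functions $\nu$ therefore span an infinite-dimensional real space with the required properties. This proves (a).

If $h$ is even, then $\mathscr L$, $V$, $q(D)$ and multiplication by $\chi$ all commute with reflection in the origin. Lemmas A2 and A3 then hold on the subspaces of odd functions. So does Lemma A1, whose proof was carried out on a single half-line. The argument above now produces odd $\delta$, and hence odd $\nu$, which proves (b). □

## References

Brown, B. M., Hall, P. & Young, G. A. (2001). The smoothed median and the bootstrap. *Biometrika* **88**, 519–34.

Erdélyi, A., Magnus, W., Oberhettinger, F. & Tricomi, F. G. (1953). *Higher Transcendental Functions*, **1**. New York: McGraw-Hill.

Feller, W. (1971). *An Introduction to Probability Theory and its Applications*, **2**, 2nd ed. New York: Wiley.

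Govorov, N. V. (1994). *Riemann's Boundary Problem with Infinite Index*. Basel: Birkhäuser.

Holt, J. B. (1912). The irreducibility of Legendre's polynomials. *Proc. Lond. Math. Soc.* (2) **11**, 351–6.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd ed. Berlin: Springer.

Kato, T. & McLeod, J. B. (1971). The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$. *Bull. Am. Math. Soc.* **77**, 891–937.

Koltchinskii, V. I. (1997). $M$-estimation, convexity and quantiles. *Ann. Statist.* **25**, 435–77.

Maritz, J. S., Wu, M. & Staudte, R. G. (1977). A location estimator based on a $U$-statistic. *Ann. Statist.* **5**, 779–86.

Nagy, S. (2021). Halfspace depth does not characterize probability distributions. *Statist. Papers* **62**, 1135–9.

Pitman, J. (2018). Random weighted averages, partition structures and generalized arcsine laws. arXiv:1804.07896.

Van Assche, W. (1987). A random variable uniformly distributed between two independent random variables. *Sankhyā* A **49**, 207–11.

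Widder, D. V. (1941). *The Laplace Transform*. Princeton: Princeton University Press.
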